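# Generalized Memory Approximate Message Passing with an Unmatched Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized memory approximate message passing (GMAMP) avoids the matrix inverse of generalized vector AMP (GVAMP) by combining memory with the matched filter $A^{\rm T}$. We ask whether memory can also stand in for the matched filter. The receiver of a generalized linear model (GLM) may multiply by $A$ and by a substitute $C$ for $A^{\rm T}$, but not by $A^{\rm T}$ itself. For jointly orthogonally-invariant pairs $(A,C)$, we determine the least mean square error (MSE) of all Lipschitz algorithms that use boundedly many products, and we construct a GMAMP that approaches it. The answer is all-or-nothing. If $A^{\rm T}$ is a mean-square limit of matrices $Cq(AC)$ with $q$ a polynomial, memory restores the MSE of GVAMP in every GLM. Otherwise there is a strict loss in every nondegenerate GLM. For a noisy filter $C=A^{\rm T}+E$ and an arbitrary spectrum, we obtain the optimum in closed form from a free convolution. For Gaussian $A$, the noise is exactly equivalent to discarding a fraction of the measurements. In contrast, some filters that are uncorrelated with $A^{\rm T}$ lose nothing.

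Part I states the model, the algorithm and the results. Part II contains the proofs.

### Notations

Limits are taken in probability as $N\to\infty$. For vectors, $u\simeq u'$ means $\|u-u'\|_2/\sqrt N\to0$. For matrices of equal shape,
$$\langle D,D'\rangle=\lim \tfrac1N{\rm tr}(D^{\rm T}D'),\qquad \|D\|^2=\langle D,D\rangle .$$
A square $D$ is *trace-free* if $\langle D,I\rangle=0$. We call $\mathbb R^N$ the $x$-side and $\mathbb R^M$ the $z$-side, and distinguish them even if $M=N$. A *Lipschitz map* is a sequence of deterministic maps $h_N$ between Euclidean spaces, with bounded Lipschitz constants and $\|h_N(0)\|_2=O(\sqrt N)$. It need not be separable. Polynomials are real and do not depend on $N$. We use $0\cdot\infty=0$ and $\inf\emptyset=\infty$.

# Part I. Main text

## 1 Introduction

Many reconstruction problems are GLMs, in which a signal $x$ is observed through $z=Ax$ and an entrywise channel. Generalized AMP (GAMP) [2] handles matrices with independent and identically distributed (IID) entries. Orthogonal/vector AMP [3–5] and GVAMP [6] handle invariant matrices, at the price of a matrix inverse. Memory AMP [7] synthesizes this inverse from repeated uses of the matched filter. Tian, Liu and Chen [1] carried the idea to GLMs in their GMAMP framework. Another inverse-free algorithm is given in [8].

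All of these algorithms need the exact transpose, which is not always available. In tomography, projection and back-projection are often separate programs that are not transposes of each other [9]. Work on such unmatched pairs studies the convergence and perturbation of particular solvers; see [9] and the survey in [10]. With no transpose at all, solving even an orthogonal system takes linearly many products [11]. These results do not say how well a signal can be estimated with a given imperfect transpose.

On the other hand, exact optimality results are known when the transpose is available. They were proved for Gaussian matrices in [12, 13] and for spiked models with invariant noise in [14]. For invariant matrices, the best linear step is found eigenvalue by eigenvalue. This fails for an unmatched pair, because $AC$ is in general not normal.

In this paper, we ask how much of the matched filter memory can rebuild. We obtain three answers.

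* The optimal MSE follows the GVAMP recursion, with two spectral integrals replaced by two polynomial approximation problems (Theorem 2).
* One number $d$, which depends on neither the prior nor the channel, decides whether anything is lost (Theorem 3).
* For a noisy filter, both approximation problems can be solved exactly for every spectrum (Theorem 4).

The proofs use Haar conditioning as in [4, 5], and the idea of reducing a general iteration to an orthogonal one, which is due to [13–15]. The change of variables behind Theorem 4 is in the spirit of the free Segal–Bargmann transform [17] and of the link between circular and semicircular perturbations in [18]. To our knowledge, the question and the three answers are new. Table 1 places them among existing algorithms.

| Algorithms | Matrices | Operations | Performance |
|---|---|---|---|
| GAMP | IID Gaussian | $A$, $A^{\rm T}$ | Optimal first-order method |
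| GVAMP | Invariant | $A$, $A^{\rm T}$, inverse | Benchmark |
| GMAMP [1] | Invariant | $A$, $A^{\rm T}$ | Designed to match GVAMP |
| This paper | Jointly invariant | $A$, $C$ | Optimal for the given $C$ |

*Table 1: Comparison of AMP-type algorithms.*

## 2 Preliminaries

### 2.1 Problem Model

We consider the real GLM
$$\Psi:\ y=Q(z,n),\qquad \Gamma:\ z=Ax,\qquad \Phi:\ x\text{ has IID entries of law }P_X, \tag{1}$$
where $A\in\mathbb R^{M\times N}$, the noise $n$ has IID entries, and $Q$ acts entrywise. The receiver knows $y$ and the law of the model. Its only access to the matrices is through the maps $u\mapsto Au$ and $u\mapsto Cu$, where $C\in\mathbb R^{N\times M}$. The matched case is $C=A^{\rm T}$.

### 2.2 Assumptions

**A1.** $M/N\to\delta\in(0,\infty)$, and $x$, $n$, $(A,C)$ are independent. For $X\sim P_X$ we have ${\rm E}X^2=1$ and ${\rm Var}X>0$. A noise entry $n_0$ has finite variance. The function $Q$ grows at most linearly and is almost surely continuous at $(Z,n_0)$, where $Z\sim\mathcal N(0,1/\delta)$. Clipping and quantization are included.

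**A2.** $(A,C)$ has the same law as $(UAV^{\rm T},VCU^{\rm T})$ for all orthogonal $U,V$. Both operator norms are below a constant with probability tending to one.

**A3.** $\langle D,D'\rangle$ exists and is deterministic for all products $D,D'$ of $A,A^{\rm T},C$ of equal shape. We normalize $\|A\|=1$ and write $\mu$ for the limiting eigenvalue law of $A^{\rm T}A$.

With $q$ ranging over polynomials, the receiver can apply the matrices in
$$\mathcal P=\{q(CA)\},\quad \mathcal G=\{q(AC)\},\quad \mathcal K=\{Cq(AC)\},\quad \mathcal H=\{q(AC)A\}.$$

### 2.3 Overview of GVAMP

Let $Y=Q(Z,n_0)$, and let $W\sim\mathcal N(0,1)$ be independent of $(X,Z,n_0)$. For $0<\tau\le1/\delta$, put $\hat Z=(1-\delta\tau)Z+\sqrt{\tau(1-\delta\tau)}\,W$. Given $\hat Z$, the variable $Z$ is then $\mathcal N(\hat Z,\tau)$. Define
$${\rm mmse}_x(\beta)={\rm E\,Var}(X\mid\sqrt\beta X+W),\qquad {\rm mmse}_z(\tau)={\rm E\,Var}(Z\mid\hat Z,Y),$$
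$$\phi_{\rm SE}(\beta)=\Big(\frac1{{\rm mmse}_x(\beta)}-\beta\Big)^{-1},\qquad \psi_{\rm SE}(\tau)=\Big(\frac1{{\rm mmse}_z(\tau)}-\frac1\tau\Big)^{-1}.$$
If $Z$ is a function of $Y$, set $\psi_{\rm SE}\equiv0$. The state evolution (SE) starts from $(\beta_1,\tau_1)=(0,1/\delta)$ and reads
$$v^x_t=\phi_{\rm SE}(\beta_t),\qquad v^z_t=\psi_{\rm SE}(\tau_t),\qquad \rho_t=v^z_t/v^x_t, \tag{2}$$
$$\beta_{t+1}=\frac1{v^x_t}\Big(\frac1{e_x(\rho_t)}-1\Big),\qquad \frac1{\tau_{t+1}}=\frac{\delta}{v^x_t\,e_z(\rho_t)}-\frac1{v^z_t}. \tag{3}$$
If $v^z_t=0$, read (3) as a limit. If $v^z_t=\infty$, set $(\beta_{t+1},\tau_{t+1})=(0,v^x_t/\delta)$. Once $\beta_t=\infty$, it stays there and the MSE is zero.

GVAMP corresponds to
$$e^{\rm G}_x(\rho)=\int\frac{\rho}{\lambda+\rho}\,d\mu,\qquad e^{\rm G}_z(\rho)=\int\frac{\rho\lambda}{\lambda+\rho}\,d\mu . \tag{4}$$
We write ${\rm MSE}^{\rm G}$ for the resulting limit of ${\rm mmse}_x(\beta_t)$.

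## 3 GMAMP Framework with an Unmatched Filter

### 3.1 Memory Iterative Process

**Definition 1.** A $T$-round *memory iterative process* (MIP) computes, for $t=1,\dots,T$,
$$u_t=A\,\phi_t(y,u_{<t},u'_{<t}),\qquad u'_t=C\,\psi_t(y,u_{<t},u'_{<t}),$$
and outputs $\hat x=\phi_{T+1}(y,u_{\le T},u'_{\le T})$. The maps $\phi_t,\psi_t$ are arbitrary Lipschitz maps, and $T$ does not depend on $N$.

A MIP has full memory and obeys no orthogonality constraint. GMAMP is the special case built from the following two kinds of estimators.

### 3.2 Orthogonal MLE

Suppose that messages $x_j\in\mathbb R^N$ and $z_j=a_jz+s_j\in\mathbb R^M$, with constants $a_j$, have been produced for $j<t$. An *orthogonal memory linear estimator* (MLE) outputs
$$r=\sum_{j<t}(K_jz_j+P_jx_j)\qquad\text{or}\qquad p=\sum_{j<t}(G_jz_j+H_jx_j).$$
Here $K_j\in\mathcal K$ and $H_j\in\mathcal H$, while $P_j\in\mathcal P$ and $G_j\in\mathcal G$ are trace-free. Let $\mathcal R_t$ and $\mathcal O_t$ be the linear spaces of such $r$ and $p$.

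Put $K=\sum a_jK_j$, $G=\sum a_jG_j$ and $\alpha=\langle KA,I\rangle$. Then
$$\begin{aligned} r-\alpha x&=(KA-\alpha I)x+\sum P_jx_j+\sum K_js_j,\\ z-p&=(I-G)Ax-\sum H_jx_j-\sum G_js_j.\end{aligned}\tag{5}$$

### 3.3 Orthogonal MNLE

An *orthogonal memory non-linear estimator* (MNLE) produces $x_t$ and $z_t=a_tz+s_t$ as Lipschitz maps of $y$ and finitely many inputs $r\in\mathcal R_t$, $p\in\mathcal O_t$. For all of its inputs, it satisfies
$$\tfrac1Nx_t^{\rm T}(r-\alpha x)\to0,\qquad \tfrac1Ms_t^{\rm T}z\to0,\qquad \tfrac1Ms_t^{\rm T}p\to0. \tag{6}$$
A *GMAMP* is a finite sequence of such steps.

### 3.4 Orthogonality and Asymptotic IID Gaussianity

Put $x_0=x$. Call $\sum_{i\ge0}D_ix_i+\sum_{j\ge1}D'_js_j$ a *noise vector* if its matrices lie in the four spaces, and those in $\mathcal P$ or $\mathcal G$ are trace-free. Examples are $z$ and the two vectors in (5).

**Theorem 1.** Every subsequence of dimensions has a further subsequence along which the following hold, on an enlarged probability space.

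(a) In a GMAMP, the limits $(x_i,x_j)=\lim\frac1Nx_i^{\rm T}x_j$ and $(s_i,s_j)=\lim\frac1Ms_i^{\rm T}s_j$ exist and are deterministic. Any finite family of noise vectors is $\simeq$ a family with IID centered jointly Gaussian rows on each side. The two sides of this family are independent of each other and of $(x,n)$. The variance of an entry is
$$\sum_{i,j}\langle D_i,D_j\rangle(x_i,x_j)+\sum_{i,j}\langle D'_i,D'_j\rangle(s_i,s_j) \tag{7}$$
on the $x$-side, and $\delta^{-1}$ times (7) on the $z$-side. Each $x_j$ and each $s_j$ is asymptotically orthogonal to every noise vector on its side.

(b) The output of a $T$-round MIP is a Lipschitz map of $y$ and finitely many elements of $\mathcal R_{T+1}\cup\mathcal O_{T+1}$, for some GMAMP.

See Part II, section 1.

## 4 Optimal GMAMP with an Unmatched Filter

### 4.1 State Evolution

From now on, $(\beta_t,\tau_t)$ denotes the recursion (2)–(3) with
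$$e_x(\rho)=\inf_{K\in\mathcal K}\big\{\|I-KA\|^2+\rho\|K\|^2\big\},\qquad e_z(\rho)=\inf_{G\in\mathcal G}\big\{\|(I-G)A\|^2+\rho\|G\|^2\big\}. \tag{8}$$
Part II, section 2.2 shows that (3) is then equivalent to
$$\begin{aligned}1/\beta_{t+1}&=\inf\big\{v^x_t\|I-KA\|^2+v^z_t\|K\|^2:\ K\in\mathcal K,\ \langle KA,I\rangle=1\big\},\\ \delta\,\tau_{t+1}&=\inf\big\{v^x_t\|(I-G)A\|^2+v^z_t\|G\|^2:\ G\in\mathcal G,\ \langle G,I\rangle=0\big\}.\end{aligned}\tag{9}$$

### 4.2 Algorithm

> **Unmatched GMAMP.** Start from $r_1=0$ and $p_1=0$, and iterate
> $$\text{NLE:}\quad x_t=\phi_t(r_t),\qquad z_t=\psi_t(p_t,y),$$
> $$\text{MLE:}\quad r_{t+1}=x_t+K_t(z_t-Ax_t),\qquad p_{t+1}=Ax_t+G_t(z_t-Ax_t).$$
> The non-linear estimators (NLE) $\phi_t,\psi_t$ are entrywise orthogonal Lipschitz approximations of those of GVAMP. The matrices $K_t,G_t$ nearly attain the infima in (9). If $\beta_{t+1}=0$, set $r_{t+1}=0$. The output is a Lipschitz approximation of the posterior mean of $x$ given the last $r_t$.

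The memory holds the vectors $(AC)^k(z_t-Ax_t)$. At a fixed accuracy, the cost is $O(MN)$.

### 4.3 Optimality

**Theorem 2.** Assume A1–A3, and let $\epsilon>0$.

(a) Every $T$-round MIP satisfies $\frac1N\|\hat x-x\|_2^2\ge{\rm mmse}_x(\beta_{T+1})-\epsilon$ with probability tending to one.

(b) For every $t$, some unmatched GMAMP with $t$ iterations has limiting MSE at most ${\rm mmse}_x(\beta_{t+1})+\epsilon$.

The sequence $\beta_t$ is nondecreasing. Hence the infimum of the asymptotic MSE over all MIPs is
$${\rm MSE}^\star=\lim_{t\to\infty}{\rm mmse}_x(\beta_t).$$

See Part II, section 2. The SE need not have a unique fixed point. The converse does not cover non-Lipschitz processing, or a number of products that grows with $N$. Some limit on that number is necessary, since $N$ products reveal $A$.

### 4.4 When Memory Repairs the Filter

Define the *defect* of the pair by
$$d=\inf_{K\in\mathcal K}\|A^{\rm T}-K\|\in[0,1].$$
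Call a GLM *nondegenerate* if the variances $v^x_t,v^z_t$ of GVAMP have limits in $(0,\infty)$. This excludes only the cases where GVAMP never leaves its starting point or one of its messages becomes exact.

**Theorem 3.** Assume A1–A3.

(a) If $d=0$, the SE coincides with that of GVAMP, and ${\rm MSE}^\star={\rm MSE}^{\rm G}$ for every prior and channel.

(b) If $d>0$, then ${\rm MSE}^\star>{\rm MSE}^{\rm G}$ for every nondegenerate GLM.

See Part II, section 3. In particular, no prior and no channel nonlinearity can make up for a positive defect in a nondegenerate model.

## 5 Explicit Solutions

### 5.1 Noisy Filter

Let $C=A^{\rm T}+E$, where $A$ is as above and $E$ is independent of $A$. Assume that the law of $E$ is invariant under left and right rotations, and that its operator norm is bounded as in A2. Write $\|E\|^2=\delta\eta>0$, which is the error power relative to $A$. An example is IID $\mathcal N(0,\eta/N)$ entries.

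Let $\sigma(d\lambda)=\lambda\,\mu(d\lambda)$, a probability measure, and let $m(\omega)=\int(\lambda-\omega)^{-1}d\sigma$. Let $\nu$ be the free additive convolution of $\sigma$ with the centered semicircle law of variance $\eta$. It has compact support. We use the following result of Biane [16]. The function
$$\omega(\zeta)=\zeta+\eta\int\frac{d\nu(\xi)}{\xi-\zeta}\qquad\text{satisfies}\qquad m(\omega(\zeta))=\int\frac{d\nu(\xi)}{\xi-\zeta} \tag{10}$$
on the upper half-plane, and it extends continuously and injectively to the closed half-plane. In particular, $\nu$ has density ${\rm Im}\,\omega(\xi)/(\pi\eta)$.

**Theorem 4.** The noisy pair satisfies A2–A3. For $\nu$-almost every $\xi$, both $\xi+\eta$ and $\xi+\delta\eta$ are positive. With
$$\Lambda(\xi)=\frac{|\omega(\xi)|^2}{\xi+\delta\eta},$$
we have, for all $\rho\ge0$,
$$e_x(\rho)=1-\int\frac{\Lambda(\xi)}{\Lambda(\xi)+\rho}\,\frac{d\nu(\xi)}{\xi+\eta},\qquad e_z(\rho)=\int\frac{\rho}{\Lambda(\xi)+\rho}\,d\nu(\xi). \tag{11}$$

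See Part II, section 4, which also identifies the optimal filters. Formally setting $\eta=0$ gives $\Lambda(\xi)=\xi$ and recovers (4).

**Proposition 1.** For the noisy filter, put $\theta=1/(1+\delta\eta)$.

(a) *Noiseless channel.* If $y=z$, then $\beta_t$ evolves as in GVAMP with $\delta_{\rm eff}N$ linearly independent noiseless measurements, where
$$\delta_{\rm eff}=1-\frac{b_\star}{\eta},\qquad b_\star=\inf\Big\{b>0:\ \eta\int\frac{d\mu}{\lambda+b}<1\Big\}.$$
In particular, $\delta_{\rm eff}=1$ if and only if $\eta\int\lambda^{-1}d\mu\le1$.

(b) *Gaussian matrix.* Let $A$ have IID $\mathcal N(0,1/M)$ entries. For every prior and channel, the SE is that of GVAMP with only $\theta M$ of the rows of $A$.

(c) *Partial repair.* Rescaling $C$ gives $d^2\le1-\theta$. Memory improves on this strictly, unless $\mu$ is the Marchenko–Pastur law of (b).

(d) *Full repair.* $d=0$ if and only if $\delta=1$, $\mu$ is the point mass at $1$, and $\eta\le1$.

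### 5.2 Rotated Filter

**Proposition 2.** Let $AA^{\rm T}=I/\delta$. For every $C$ satisfying A2–A3, the SE is that of GVAMP with only $(1-d^2)M$ of the rows of $A$.

Suppose further that $C=A^{\rm T}O$, where $O$ is orthogonal, independent of $A$, and invariant in law under orthogonal conjugation. Let the eigenvalue law of $O$ converge to a deterministic law whose absolutely continuous part is $h(\vartheta)\,d\vartheta/2\pi$. Then
$$d^2=\exp\int_{-\pi}^{\pi}\log h(\vartheta)\,\frac{d\vartheta}{2\pi}.$$

*Example.* If the eigenphases are uniform on $\pi/4\le|\vartheta|\le3\pi/4$, then $\langle C,A^{\rm T}\rangle=0$ and yet $d=0$. If $h$ is the Poisson kernel with parameter $c$, then $\langle C,A^{\rm T}\rangle=c$ and $d^2=1-c^2$. Thus an uncorrelated filter can be lossless, while one with correlation $0.99$ need not be.

Both propositions are proved in Part II, section 5.

## 6 Numerical Results

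We evaluate Proposition 1(a) for the geometric singular values used in [1], with $\delta=0.5$ and condition number $\kappa$. The nonzero eigenvalues are log-uniform, with $\lambda_{\max}=\kappa^2\lambda_{\min}$ and $\lambda_{\max}-\lambda_{\min}=2\ln\kappa/\delta$. Therefore
$$\delta_{\rm eff}=\frac{\delta}{2\ln\kappa}\ln\frac{\lambda_{\max}+\eta(1-\delta_{\rm eff})}{\lambda_{\min}+\eta(1-\delta_{\rm eff})}.$$

| Error power $\delta\eta$ | Gaussian | $\kappa=1$ | $\kappa=10$ | $\kappa=30$ | $\kappa=50$ |
|---|---|---|---|---|---|
| 0.01 | 0.495 | 0.498 | 0.489 | 0.460 | 0.434 |
| 0.1 | 0.455 | 0.475 | 0.413 | 0.333 | 0.299 |

*Table 2: The ratio $\delta_{\rm eff}$, computed from the formulas rather than by simulation.*

A filter error of $-20$ dB costs about 1% of the measurements for a Gaussian matrix, and about 13% at $\kappa=50$.

# Part II. Supplementary information

## 1 Proof of Orthogonality and Asymptotic IID Gaussianity

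### 1.1 Two Standard Lemmas

**Lemma 1.** Given a $\sigma$-field $\mathcal F$, let $V$ be uniform on the orthogonal matrices with $V\tilde\Xi=\Xi$. Here $\Xi,\tilde\Xi$ are $\mathcal F$-measurable and have a fixed number of columns. Let $u$ be $\mathcal F$-measurable, and let the Gram matrix of $[\tilde\Xi,u]/\sqrt N$ tend to $I$.

Then $Vu\simeq g$ for a standard Gaussian vector $g$ independent of $\mathcal F$. Given $\mathcal F$ and $g$, the vector $Vu$ is known, and $V$ is uniform subject to the old constraints and this new one. The same holds for $V^{\rm T}$.

*Proof.* Split $u=u_\parallel+u_\perp$ along the range of $\tilde\Xi$. Then $u_\parallel\simeq0$ and $Vu_\parallel$ is known. Moreover $Vu_\perp=\|u_\perp\|_2\,o$, where $o$ is conditionally uniform on the unit sphere of ${\rm range}(\Xi)^\perp$.

Let $\Pi$ project onto ${\rm range}(\Xi)$. Take a fresh standard Gaussian vector $g'$ and a fresh chi variable $\chi$ with $N-{\rm rank}\,\Xi$ degrees of freedom. Then $g=\chi o+\Pi g'$ is conditionally standard Gaussian, and $g\simeq\sqrt N o\simeq Vu$. It reveals $o$ and nothing else about $V$. On the event $u_\perp=0$, whose probability vanishes, take $g=g'$. ∎

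The construction leaves unchanged the conditional law of any matrix that is conditionally independent of $V$.

**Lemma 2.** Let $u,u'$ be Lipschitz maps of $O(N)$ independent blocks, each having one of two fixed square-integrable laws. Then ${\rm E}\|u\|_2^2=O(N)$, and $\frac1N(u^{\rm T}u'-{\rm E}u^{\rm T}u')\to0$ in $L^1$.

*Proof.* The first claim is immediate. For the second, by polarization it suffices to show that $F=\|u\|_2$ has variance $o(N)$. Rounding the blocks to a fine finite set changes $F$ in $L^2$ by an arbitrarily small multiple of $\sqrt N$. So assume that the blocks take finitely many values.

By the bounded-differences inequality, the Hamming distance to any set of probability at least $1/2$ is at most $N^{2/3}$ with probability tending to one. Apply this to $\{F\le{\rm med}F\}$ and $\{F\ge{\rm med}F\}$. It follows that $|F-{\rm med}F|=O(N^{1/3})$ with probability tending to one. The same difference is always $O(\sqrt N)$, which proves the claim. ∎

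### 1.2 Proof of Theorem 1(a)

By A2, write $(A,C)=(UA^\circ V^{\rm T},VC^\circ U^{\rm T})$, with $U,V$ Haar and independent of each other and of $(A^\circ,C^\circ)$. For a polynomial $D$ in $(A,C)$, let $D^\circ$ be the same polynomial in $(A^\circ,C^\circ)$. We start from the $\sigma$-field of $(x,n,A^\circ,C^\circ)$ and expose $U,V$ only through Lemma 1. This creates two kinds of independent standard Gaussian vectors, denoted $g_e$ and $w$.

A *model vector* is a Lipschitz map of $x$, of the vectors $w$ of both sides, and of a vector $\bar y$ defined below. For model vectors on one side, let $(u,u')$ be the limit of ${\rm E}u^{\rm T}u'$ divided by the dimension, and let $|u|^2=(u,u)$. Only finitely many such limits are needed, so they exist along a subsequence. By Lemma 2, they are also the limits of the empirical inner products.

On the $x$-side we maintain the following two lists. The $z$-side is the mirror image, with $U$ in place of $V$.

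1. *Sources* $e$. These are model vectors, with $V^{\rm T}e\simeq g_e$.
2. Vectors $w\simeq VD^\circ g_e$, each labelled by a source $e$ of either side and a matrix $D$. Matrices used with the same $e$ are mutually orthogonal. They are trace-free if $e$ lies on the $x$-side.

The members of the two lists together are orthonormal. The only exposed values of $V$ are the $V^{\rm T}e$ and the $VD^\circ g_e$. Since the $g_e$ are independent of $(A^\circ,C^\circ)$,
$$\tfrac1N(D^\circ g_e)^{\rm T}(D'^\circ g_{e'})\to\langle D,D'\rangle\,\mathbf 1\{e=e'\}. \tag{12}$$

*Move 1: adding a source.* Take a model vector that is orthogonal to all $w$ on its side. Subtract its projection on the existing sources. A remainder of norm zero is $\simeq0$. Otherwise normalize the remainder and apply Lemma 1 to $V^{\rm T}$.

*Move 2: realizing $De$.* Let $D$ map a source $e$ to the $x$-side, with $D$ trace-free if $e$ is on that side. Then $De\simeq VD^\circ g_e$. Subtract from $D$ its projection on the matrices already used with $e$. By (12), a remainder of norm zero contributes a vector $\simeq0$. Otherwise normalize the remainder $D_\perp$. By (12), $D_\perp^\circ g_e$ is asymptotically orthogonal to all vectors on which $V$ is known. Lemma 1 then gives a new $w$, which is independent of all existing sources and hence orthogonal to them.

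After Move 2, $De$ is $\simeq$ a linear combination of the $w$. By (12), two such combinations have covariance $\langle D,D'\rangle\mathbf 1\{e=e'\}$ per entry. On the $z$-side this is divided by $\delta$.

*Initial step.* Apply Move 1 to $x$ and Move 2 to $Ax$. This gives $z\simeq\bar z$, where $\bar z$ has IID $\mathcal N(0,1/\delta)$ entries and is independent of $(x,n)$. Put $\bar y=Q(\bar z,n)$. The empirical law of the rows of $(z,\bar z,n)$ converges, with second moments, to the law of $(Z,Z,n_0)$. By A1, $y\simeq\bar y$.

*Induction.* Suppose that $x_j$ and $s_j$ are $\simeq$ linear combinations of sources for all $j<t$. Move 2 realizes any finite family of noise vectors built from them, and bilinearity gives (7). In particular, by (5), the inputs of step $t$ satisfy $r\simeq\alpha x+\bar w$ and $p\simeq\bar p$, with $\bar w,\bar p$ combinations of the $w$. Substituting these and $\bar y$ into the Lipschitz maps gives model vectors $\bar x_t\simeq x_t$ and $\bar s_t\simeq s_t$.

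Any $w$ on the $x$-side is a combination of the input noises $\bar w$, plus a centered Gaussian vector independent of all arguments of $\bar x_t$. Hence (6) gives $(\bar x_t,w)=0$. The same argument, with $\bar z$ and the inputs $\bar p$, shows that $\bar s_t$ is orthogonal to every $w$ on the $z$-side. Move 1 therefore applies to both vectors, and the induction closes. The last assertion of (a) is the orthogonality between the sources and the $w$. ∎

### 1.3 Proof of Theorem 1(b)

We construct messages such that
$$u_t\in\mathcal O_{t+1}+{\rm span}(z_1,\dots,z_t),\qquad u'_t\in\mathcal R_{t+1}+{\rm span}(x_1,\dots,x_t). \tag{13}$$
Assume (13) before round $t$. The two queries $\phi_t,\psi_t$ are then Lipschitz maps of $y$ and finitely many $r_i\in\mathcal R_t$, $p_i\in\mathcal O_t$. By part (a), they have model vectors.

Let $\sum c_i\bar w_i$ be the projection of the first model vector on the noises of the $r_i$. Let $a_t\bar z+\sum c'_i\bar p_i$ be the projection of the second on $\bar z$ and the $\bar p_i$. Then
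$$x_t=\phi_t-\sum c_ir_i,\qquad z_t=\psi_t-\sum c'_ip_i$$
satisfy (6). Now $A\mathcal P=\mathcal H$, $A\mathcal K\subset\mathcal G$, $C\mathcal G=\mathcal K$ and $C\mathcal H\subset\mathcal P$. Every element of $\mathcal P$ or $\mathcal G$ is a trace-free matrix plus a multiple of $I$. This gives (13) at round $t$, and (13) for $t\le T$ proves the claim. ∎

## 2 Proof of Optimality

### 2.1 Bounds for the Orthogonal MNLE

In the next lemma the observations have IID rows. The vector $u$ is any square-integrable function of the observations and of independent randomness. The lemma also applies to scalars, with $(u,u')={\rm E}uu'$.

**Lemma 3.**

(a) Let the observations be $\alpha_ix+w_i$, with the $w_i$ centered, jointly Gaussian and independent of $x$. Suppose that each linear combination $\alpha x+w$ has $\alpha^2\le\beta|w|^2$, where $\beta<\infty$. Then $|u-x|^2\ge{\rm mmse}_x(\beta)$. If moreover $(u,w_i)=0$ for all $i$, then $|u-x|^2\ge\phi_{\rm SE}(\beta)$.

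(b) Let the observations be $\bar y$ and vectors $p_i$, where $\bar z$ and the $p_i$ are centered, jointly Gaussian and independent of $n$. Suppose that each linear combination $p$ of the $p_i$ has $|\bar z-p|^2\ge\tau>0$. If $u=a\bar z+s$ with $s$ orthogonal to $\bar z$ and all $p_i$, then $|s|^2\ge a^2\psi_{\rm SE}(\tau)$.

(c) In the scalar channels of Part I, section 2.3, the bounds $\phi_{\rm SE}(\beta)$ and $\psi_{\rm SE}(\tau)$ are attained when finite, the latter with $a=1$. Consequently $\phi_{\rm SE}$ is nonincreasing, $\psi_{\rm SE}$ is nondecreasing, and ${\rm mmse}_x$ is strictly decreasing.

*Proof.* (a) If $\beta=0$, then $u$ is independent of $x$ and both bounds equal ${\rm Var}X$. Otherwise add an independent Gaussian observation that raises the total signal-to-noise ratio to exactly $\beta$. Some linear combination $x+\hat w$ with $|\hat w|^2=1/\beta$ is then a sufficient statistic. This gives the first bound.

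Under the extra hypothesis, $u-x$ is orthogonal to $\hat w$. The best convex combination of $u$ and $x+\hat w$ has error $(|u-x|^{-2}+\beta)^{-1}$. This is at least ${\rm mmse}_x(\beta)$, which gives the second bound.

(b) Let $a\ne0$. Add an independent Gaussian observation of $\bar z$ that lowers its conditional variance, given the Gaussian observations, to exactly $\tau$. Let $\hat p$ be the corresponding conditional mean. Then $(\hat p,\bar y)$ is sufficient, and the errors $s/a$ and $\hat p-\bar z$ are orthogonal. Combining $u/a$ with $\hat p$ gives $(a^2/|s|^2+1/\tau)^{-1}\ge{\rm mmse}_z(\tau)$.

(c) For $\beta=0$, use the constant ${\rm E}X$. Otherwise let $R=X+W/\sqrt\beta$, $k=\beta\,{\rm mmse}_x(\beta)<1$ and $k'={\rm mmse}_z(\tau)/\tau$. The estimators of GVAMP are
$$\phi=\frac{{\rm E}[X|R]-kR}{1-k},\qquad \psi=\frac{{\rm E}[Z|\hat Z,Y]-k'\hat Z}{1-k'}. \tag{14}$$
A posterior-mean error is orthogonal to every function of the observations. Hence ${\rm E}[({\rm E}[X|R]-X)(R-X)]={\rm mmse}_x(\beta)$. It follows that $\phi$ is orthogonal to $W$ and has error ${\rm mmse}_x(\beta)/(1-k)=\phi_{\rm SE}(\beta)$. Likewise, $\psi-Z$ is orthogonal to $\hat Z$ and to $Z-\hat Z$, and its variance is $\psi_{\rm SE}(\tau)$.

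An estimator attaining the bound for a worse channel obeys the bound for a better one, which gives the monotonicity. Finally, $1/{\rm mmse}_x(\beta)=\beta+1/\phi_{\rm SE}(\beta)$ is strictly increasing. ∎

### 2.2 Properties of the State Evolution

If $\langle KA,I\rangle=1$, then
$$\|I-cKA\|^2=(1-c)^2+c^2\|I-KA\|^2.$$
Matrices $K$ with $\langle KA,I\rangle=0$ do no better in (8) than $K=0$. If $G$ is trace-free and $G_c=cI+(1-c)G$, then
$$\|(I-G_c)A\|^2=(1-c)^2\|(I-G)A\|^2,\qquad \|G_c\|^2=c^2\delta+(1-c)^2\|G\|^2.$$
Such $G_c$ are dense in $\mathcal G$. Minimizing over $c$ shows that (3) and (9) agree for $0<v^z_t<\infty$. The case $v^z_t=0$ follows by interchanging infima, and the case $v^z_t=\infty$ is immediate.

Since $v^x_t\le{\rm Var}X\le1$, the choice $G=0$ gives $\tau_{t+1}\le1/\delta$. The maps in (2) and (9) are monotone. Hence $\beta_t$ is nondecreasing, and $\tau_t,v^x_t,v^z_t$ are nonincreasing.

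While $\beta_t<\infty$, we have $v^x_t\ge{\rm mmse}_x(\beta_t)>0$. Suppose also that $Z$ is not a function of $Y$. Then ${\rm mmse}_z(\tau)>0$ for $\tau>0$, because a Gaussian likelihood is positive. The inequality $1\le\|(I-G)A\|+\|A\|_{\rm op}\|G\|$ now shows by induction that $v^z_t$ and $\tau_t$ stay positive.

### 2.3 Proof of Theorem 2(a)

We may assume $\beta_{T+1}<\infty$. Work along a subsequence given by Theorem 1, and identify vectors with their models. We prove two statements by induction.

* $({\rm I}_t)$ Each $r\in\mathcal R_t$ has $\alpha^2\le\beta_t|r-\alpha x|^2$. Each $p\in\mathcal O_t$ has $|z-p|^2\ge\tau_t$.
* $({\rm II}_t)$ For all constants $c_j$, we have $|x-\sum_{j\le t}c_jx_j|^2\ge v^x_t$ and $|\sum_{j\le t}c_js_j|^2\ge(\sum_{j\le t} c_ja_j)^2v^z_t$.

Statement $({\rm I}_1)$ is trivial. Assume $({\rm I}_t)$. All messages up to time $t$ are functions of $y$ and of elements of $\mathcal R_t\cup\mathcal O_t$. By Theorem 1(a), they satisfy the orthogonality hypotheses of Lemma 3, and the opposite side acts as independent randomness. Lemma 3 gives $({\rm II}_t)$, whose second part is trivial if $v^z_t=0$.

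Now assume $({\rm II}_t)$. The two sums in (7) can only decrease if all their matrices are projected onto a single direction. Indeed, the discarded part is the trace of a product of two positive semidefinite Gram matrices.

Apply this to the first line of (5). Project the matrices $P_j$ onto $KA-\alpha I$, and the matrices $K_j$ onto $K$. If $c_jK$ is the projection of $K_j$, then $\sum c_ja_j=1$. Directions of norm zero need no bound. Treating the second line of (5) in the same way, we obtain
$$|r-\alpha x|^2\ge v^x_t\|KA-\alpha I\|^2+v^z_t\|K\|^2,\qquad \delta|z-p|^2\ge v^x_t\|(I-G)A\|^2+v^z_t\|G\|^2.$$
By (9), applied to $K/\alpha$ when $\alpha\neq0$ and to $G$, this is $({\rm I}_{t+1})$.

Theorem 1(b), statement $({\rm I}_{T+1})$ and Lemma 3(a) give $|\hat x-x|^2\ge{\rm mmse}_x(\beta_{T+1})$. The empirical MSE converges to this constant $|\hat x-x|^2$. Since the initial subsequence was arbitrary, (a) follows. ∎

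### 2.4 Proof of Theorem 2(b)

For a given instance of the algorithm, let $\beta'_t$ be the signal-to-noise ratio of $r_t$, and let $\tau'_t$ be the conditional variance of $z$ given $p_t$. The estimators are fixed and entrywise, so these limits do not depend on a subsequence. By $({\rm I}_t)$, we have $\beta'_t\le\beta_t$ and $\tau'_t\ge\tau_t$. We show by induction that $(\beta'_t,\tau'_t)$ can be brought arbitrarily close to $(\beta_t,\tau_t)$. If $\beta_t=\infty$, the vector $r_t$ itself has arbitrarily small MSE and we stop.

*Estimator of $x$.* If $\beta_t=0$, use the constant ${\rm E}X$. Otherwise choose a Lipschitz $h$ close in $L^2$ to the function $\phi$ in (14) for $\beta_t$. Set $\phi_t(r)=h(r)-cr$, with $c$ chosen to satisfy (6) in the actual channel. Let first $\beta'_t\to\beta_t$, and then $h\to\phi$. Then $c\to0$ and $|x_t-x|^2\to v^x_t$.

*Estimator of $z$.* If $v^z_t=\infty$, take $z_t=0$ and $G_t=0$. Otherwise rescale $p_t$ into the form $\hat Z$, which depends continuously on $\tau'_t$ in $L^2$. Choose a Lipschitz $h(\hat Z,Y)$ close to $\psi$ in (14). Let $aZ+c\hat Z$ be its projection on ${\rm span}(Z,\hat Z)$ in the actual channel, and set $\psi_t=(h-c\hat Z)/a$.

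If $\tau_t=1/\delta$, or if $Z$ is a function of $Y$, omit $\hat Z$ throughout. In the remaining cases $(Z,\hat Z)$ has a nonsingular limiting covariance. In the same order of limits, $a\to1$, $c\to0$ and $|s_t|^2\to v^z_t$. Condition (6) holds with $a_t=1$.

*Linear step.* We have
$$r_{t+1}-x=(K_tA-I)(x-x_t)+K_ts_t,\qquad z-p_{t+1}=(I-G_t)A(x-x_t)-G_ts_t.$$
For fixed $K_t,G_t$, formula (7) shows that the two variances approach the objectives in (9), the second divided by $\delta$. Choosing near-minimizers closes the induction. A Lipschitz approximation of the posterior mean then proves (b). ∎

## 3 Proof of the Repair Criterion

For $\rho>0$, let $K_\rho=A^{\rm T}(\rho I+AA^{\rm T})^{-1}$ and $G_\rho=AK_\rho$. Completing squares gives
$$\begin{aligned}\|I-KA\|^2+\rho\|K\|^2&=e^{\rm G}_x(\rho)+\|(K-K_\rho)A\|^2+\rho\|K-K_\rho\|^2,\\ \|(I-G)A\|^2+\rho\|G\|^2&=e^{\rm G}_z(\rho)+\|(G-G_\rho)A\|^2+\rho\|G-G_\rho\|^2.\end{aligned}\tag{15}$$

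Call an $N\times M$ matrix of bounded operator norm *reachable* if $\mathcal K$ approximates it in $\|\cdot\|$. If $B$ and $B'$ are reachable, then so is $BAB'$. Indeed, $\mathcal KA\mathcal K\subset\mathcal K$, and
$$\|BAB'-KAK'\|\le\|B-K\|\,\|AB'\|_{\rm op}+\|KA\|_{\rm op}\|B'-K'\|,$$
so we may choose $K$ first and $K'$ afterwards.

If $A^{\rm T}$ is reachable, then so is every $A^{\rm T}q(AA^{\rm T})$, and hence $K_\rho$ by uniform approximation. Conversely, if $K_\rho$ is reachable for one $\rho>0$, then so is
$$A^{\rm T}=\rho\sum_{k\ge0}(K_\rho A)^kK_\rho,$$
where the series converges in operator norm.

(a) If $d=0$, then (15) gives $e_x=e^{\rm G}_x$ and $e_z=e^{\rm G}_z$.

(b) If $d>0$, then (15) gives $e_x(\rho)>e^{\rm G}_x(\rho)$ and $e_z(\rho)\ge e^{\rm G}_z(\rho)$ for every $\rho>0$. Let $v^x,v^z\in(0,\infty)$ be the limiting variances of GVAMP, and put $\rho=v^z/v^x$. By monotonicity, the unmatched recursion has $v^x_t\ge v^x$ and $v^z_t\ge v^z$ for all $t$. Thus
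$$\sup_t\beta_t\le\frac1{v^x}\Big(\frac1{e_x(\rho)}-1\Big)<\frac1{v^x}\Big(\frac1{e^{\rm G}_x(\rho)}-1\Big).$$
The right side is the limiting signal-to-noise ratio of GVAMP. Since ${\rm mmse}_x$ is strictly decreasing, Theorem 3 follows. ∎

## 4 Derivation of State Evolution for the Noisy Filter

### 4.1 A Product Rule

**Lemma 4.** Let $B,B'$ be products of $A,A^{\rm T}$, and let $D,D'$ be products of $A,A^{\rm T},E$, all of compatible shapes and possibly empty. Then
$$\langle BED,B'ED'\rangle=\eta\,\langle B,B'\rangle\langle D,D'\rangle,\qquad \langle BED,B'\rangle=0. \tag{16}$$

*Proof.* We induct on the largest number of factors $E$ in the two products, proving also that the limits exist. Their inner product can be computed by applying both to an independent standard Gaussian vector $g$. Evaluate them from right to left. By induction, the vectors to which $E$ is applied have a convergent normalized Gram matrix. Orthonormalize them in order of use, discarding remainders $\simeq0$.

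Write $E=V'E^\circ U'^{\rm T}$ with independent Haar factors. For each new direction, apply Lemma 1 first to $U'^{\rm T}$ and then to $V'$. The second use is justified as in (12). The images under $E$ are thus $\simeq\sqrt{\delta\eta}$ times independent standard Gaussian vectors, independent of $(A,g)$.

Since $\frac1M(Dg)^{\rm T}D'g\to\langle D,D'\rangle/\delta$, the vectors $EDg$ and $ED'g$ are $\simeq$ Gaussian vectors with covariance $\eta\langle D,D'\rangle$ per entry, independent of $(A,g)$. Concentration of quadratic forms gives (16). ∎

Lemma 4 implies A3, and A2 is clear.

### 4.2 Simultaneous Diagonalization

We show that one change of variables diagonalizes all four quadratic forms in (8).

For $J\in\{I_M,A\}$, define a measure $\sigma_J$ by $\int f\,d\sigma_J=\langle f(AA^{\rm T})J,J\rangle$, and put $m_J(\omega)=\int(\lambda-\omega)^{-1}d\sigma_J$. Then
$$\sigma_A=\sigma,\qquad m_A=m,\qquad m_I(\omega)=\frac{m(\omega)-\delta}{\omega}.$$
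The function $m_J\circ\omega$ maps the upper half-plane to itself. Near infinity it is analytic, $O(1/\zeta)$, and real on the real axis. Hence
$$m_J(\omega(\zeta))=\int\frac{d\nu_J(\xi)}{\xi-\zeta}$$
for a finite positive measure $\nu_J$ of compact support, and $\nu_A=\nu$.

Take distinct $\zeta,\zeta'$ of large modulus, and write $\omega=\omega(\zeta)$. Primes denote the same quantities at $\zeta'$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex matrices. Put
$$F=(AC-\omega I)^{-1},\qquad R=(AA^{\rm T}-\omega I)^{-1},\qquad S=(A^{\rm T}A-\omega I)^{-1}.$$
Their Neumann series converge in operator norm, so (16) applies to them. The resolvent identity and $I-A^{\rm T}RA=-\omega S$ give
$$F=R-RAEF,\qquad CF=A^{\rm T}R-\omega SEF. \tag{17}$$
Let
$$k_J=\langle RJ,R'J\rangle=\frac{m_J(\omega)-m_J(\omega')}{\omega-\omega'}.$$
By (10), $\zeta=\omega-\eta m(\omega)$, and therefore $1-\eta k_A=(\zeta-\zeta')/(\omega-\omega')$.

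Put $\Gamma_J=\langle FJ,F'J\rangle$. By (16) and (17), $\Gamma_J=k_J+\eta k_A\Gamma_J$. Hence
$$\Gamma_J=\frac{m_J(\omega)-m_J(\omega')}{\zeta-\zeta'}=\int\frac{d\nu_J(\xi)}{(\xi-\zeta)(\xi-\zeta')}. \tag{18}$$

Partial fractions give
$$\langle A^{\rm T}RJ,A^{\rm T}R'J\rangle=m_J(\omega')+\omega k_J,\qquad \omega\omega'\langle S,S'\rangle=1-m(\omega)+\omega k_A.$$
Using (16), (17) and $k_J=(1-\eta k_A)\Gamma_J$, we obtain
$$\begin{aligned}\langle CFJ,CF'J\rangle&=m_J(\omega')+\omega(1-\eta k_A)\Gamma_J+\eta\big(1-m(\omega)+\omega k_A\big)\Gamma_J\\&=m_J(\omega')+(\zeta+\eta)\Gamma_J\\&=\int\frac{(\xi+\eta)\,d\nu_J(\xi)}{(\xi-\zeta)(\xi-\zeta')}.\end{aligned}\tag{19}$$
In the same way,
$$\langle CFA,I\rangle=m(\omega)=\int\frac{d\nu(\xi)}{\xi-\zeta}. \tag{20}$$

For a polynomial $f$, define, by integration over a large circle,
$$f^\sharp(u)=\frac1{2\pi i}\oint\frac{f(\zeta)}{\omega(\zeta)-u}\,d\zeta .$$
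Since $\omega(\zeta)=\zeta+O(1/\zeta)$, this is a real polynomial with the same degree and leading coefficient as $f$. Thus $f\mapsto f^\sharp$ is a linear bijection with $1^\sharp=1$.

Put $G=f^\sharp(AC)=-\frac1{2\pi i}\oint f(\zeta)F\,d\zeta$. Integrating (18)–(20), over two different circles where needed, yields
$$\|GJ\|^2=\int f^2d\nu_J,\qquad \|CGJ\|^2=\int(\xi+\eta)f^2d\nu_J,\qquad \langle CGA,I\rangle=\int f\,d\nu . \tag{21}$$

### 4.3 Proof of Theorem 4

Substituting $m(\omega)=(\omega-\zeta)/\eta$ gives
$$m_I(\omega(\zeta))=\frac1\eta-\frac{\zeta+\delta\eta}{\eta\,\omega(\zeta)}.$$
This is continuous up to the real axis, except at a zero of $\omega$. By injectivity there is at most one such point. Stieltjes inversion gives
$$d\nu_I=\frac{\xi+\delta\eta}{|\omega(\xi)|^2}\,d\nu+(\text{at most one atom}).$$
The measure $\nu_I$ is positive and $\nu$ has no atoms, so $\xi+\delta\eta>0$ for $\nu$-almost every $\xi$. By (21), $\int(\xi+\eta)f^2d\nu_J\ge0$ for all polynomials $f$. Hence both measures $\nu_J$ are supported in $[-\eta,\infty)$.

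Every $K\in\mathcal K$ has the form $CG$. By (21), the objectives in (8) become
$$1-2\int f\,d\nu+\int(\xi+\eta)f^2\,(d\nu+\rho\,d\nu_I)\qquad\text{and}\qquad\int(1-f)^2d\nu+\rho\int f^2d\nu_I .$$
Polynomials are dense in $L^2(\nu+\nu_I)$, so we may minimize pointwise, truncating the minimizer if it is unbounded. At the atom take $f=0$. Elsewhere the minimizers are, respectively,
$$f=\frac{\Lambda}{(\xi+\eta)(\Lambda+\rho)}\qquad\text{and}\qquad f=\frac{\Lambda}{\Lambda+\rho}.$$
Substitution gives (11). Near-optimal filters are obtained by approximating these functions by polynomials and applying $\sharp$. ∎

## 5 Proofs of the Special Cases

### 5.1 Proof of Proposition 1

(a) Here $v^z_t=0$. Define $\delta_{\rm eff}=1-e_x(0)=\int(\xi+\eta)^{-1}d\nu$. Then (3) reads
$$\beta_{t+1}=\frac{\delta_{\rm eff}}{(1-\delta_{\rm eff})v^x_t},$$
which is the noiseless GVAMP recursion at measurement ratio $\delta_{\rm eff}$. It remains to show that $b_0=\eta(1-\delta_{\rm eff})\ge0$ equals $b_\star$.

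By (10) and monotone convergence, $\omega$ maps $(-\infty,-\eta)$ increasingly onto $(-\infty,-b_0)$. If $\omega(\zeta)=-b$ there, then
$$\zeta+\eta=-b+\eta\big(1-m(-b)\big)=b\Big(\eta\int\frac{d\mu}{\lambda+b}-1\Big).$$
The last bracket is therefore negative for $b>b_0$, and it vanishes at $b_0$ if $b_0>0$. It is strictly decreasing in $b$, so $b_0=b_\star$.

(b) For the Marchenko–Pastur law, $\sigma$ is the semicircle law with mean $c=1+1/\delta$ and variance $1/\delta$. Hence $\nu$ is the semicircle law with mean $c$ and variance $v=1/\delta+\eta=1/(\theta\delta)$. On the support of $\nu$, its Stieltjes transform has real part $(c-\xi)/(2v)$ and squared modulus $1/v$. Thus
$$|\omega(\xi)|^2=\xi^2+\frac{\eta\xi(c-\xi)+\eta^2}{v}=\theta(\xi+\eta)(\xi+\delta\eta),\qquad \Lambda=\theta(\xi+\eta).$$
The law $\nu'$ of $\Lambda$ under $\nu$ is semicircular, with mean $\theta+1/\delta$ and variance $\theta/\delta$.

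If $A'$ consists of $\theta M$ rows of $A$, the eigenvalue law $\mu'$ of $A'^{\rm T}A'$ satisfies $\lambda\,d\mu'=\theta\,d\nu'$. So (11) becomes
$$e_x=\int\frac{\rho}{\lambda+\rho}\,d\mu',\qquad \frac{e_z}\delta=\frac1{\theta\delta}\int\frac{\rho\lambda}{\lambda+\rho}\,d\mu'.$$
These are the GVAMP expressions for $A'$. Deleting rows does not change the law of $(Z,Y)$.

(c) By (16), $\langle A^{\rm T},C\rangle=1$ and $\|C\|^2=1/\theta$. Hence $\|A^{\rm T}-\theta C\|^2=1-\theta$. This equals $d^2$ exactly when $A^{\rm T}-\theta C$ is orthogonal to $\mathcal K$, that is, to $CF$ for all large $\omega$. With $m=m(\omega)$, equations (16) and (17) give
$$\langle A^{\rm T},CF\rangle=m,\qquad \langle C,CF\rangle=m-\frac{\eta(m-1)(m-\delta)}{\omega}.$$
The condition is thus $\delta^{-1}m^2+(\omega-1-\delta^{-1})m+1=0$. This equation characterizes the semicircle law $\sigma$ of (b), and $\sigma$ determines $\mu$.

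(d) Every $K\in\mathcal K$ satisfies $KAC=CAK$. If $d=0$, then $\|A^{\rm T}AC-CAA^{\rm T}\|=0$. By (16), this says
$$0=\|A^{\rm T}AE-EAA^{\rm T}\|^2=\eta\iint(\lambda-\lambda')^2\,d\mu(\lambda)\,d\sigma_I(\lambda').$$
So $\mu$ and $\sigma_I$ are concentrated at one common point, which is $1$ because $\|A\|=1$. Since $\sigma_I$ has mass $\delta$ and first moment $1$, we get $\delta=1$.

Under these two conditions, $\|A^{\rm T}-K\|=\|I-KA\|$, and so $d^2=e_x(0)$. By (a), this vanishes exactly when $\eta\le1$. ∎

### 5.2 Proof of Proposition 2

Here $\|KA\|^2=\|K\|^2/\delta$, and the projection of $A^{\rm T}$ on the closure of $\mathcal K$ has squared norm $1-d^2$. Therefore
$$e_x(\rho)=\inf_{K\in\mathcal K}\big\{1-2\langle K,A^{\rm T}\rangle+(\delta^{-1}+\rho)\|K\|^2\big\}=1-\frac{1-d^2}{\delta^{-1}+\rho}.$$
For trace-free $G$ we have $\|(I-G)A\|^2=1+\|G\|^2/\delta$, so (9) gives $\tau_{t+1}=v^x_t/\delta$. Both expressions are those of GVAMP with $(1-d^2)M$ rows of $A$.

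Now let $C=A^{\rm T}O$. Assumption A2 is clear, and A3 holds because all the traces involved reduce to moments of $O$. If $\varpi$ is the limiting eigenvalue law of $O$, then
$$d^2=\inf_q\int|1-uq(u)|^2\,d\varpi(u).$$
The law $\varpi$ is symmetric under complex conjugation, so allowing complex polynomials does not lower the infimum. Szegő's theorem [19] states that, for any probability measure on the unit circle with absolutely continuous part $h\,d\vartheta/2\pi$, this infimum is $\exp\int\log h\,d\vartheta/2\pi$. ∎
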